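\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ch}{\mathcal{H}}

\title{A short construction of self-conjugate representations
of a maximal monotone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Svaiter proved that every maximal monotone operator on a real Banach
space has a self-conjugate convex representation, and that these
representations are the minimal ones among those which majorize their
conjugates. We give a short, self-contained proof without Zorn's Lemma.
The representation is the limit of an explicit sequence, obtained by
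truncating a quadratic function once and then repeatedly averaging with
the conjugate.
\\
\\
2020 Mathematics Subject Classification: 47H05
\\
\\
{\sc keywords:} maximal monotone operators, self-conjugate functions,
convex representations
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space, not necessarily reflexive, with
dual $X^*$, and $Z:=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$,
put
\[
\pi(z):=\la x,x^*\ra,\qquad \Phi(z,w):=\la x,y^*\ra+\la y,x^*\ra .
\]
The coupling $\Phi$ is symmetric, $\Phi(z,z)=2\pi(z)$, and
\begin{equation}\label{eq:mon}
\la x-y,x^*-y^*\ra=\pi(z)+\pi(w)-\Phi(z,w).
\end{equation}
We regard operators $X\tos X^*$ as subsets of $Z$. Such a set is
\emph{monotone} when \eqref{eq:mon} is nonnegative for any two of its
points, and \emph{maximal monotone} when, in addition, no larger subset
of $Z$ is monotone. Fix a maximal monotone operator $T$. It is nonempty,
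because singletons are monotone.

Fitzpatrick~\cite{fitz} associated with $T$ the family $\ch(T)$ of its
\emph{convex representations}. These are the convex lower semicontinuous
functions $h:Z\to\overline{\mathbb R}$ with
\[
h\geq\pi\ \text{ on } Z,\qquad h=\pi\ \text{ on } T.
\]
Burachik and Svaiter~\cite{bs} studied the action on this family of the
conjugation
\begin{equation}\label{eq:J}
\J h(z):=\sup_{w\in Z}\,\bigl[\Phi(z,w)-h(w)\bigr]=h^*(x^*,x).
\end{equation}
For $h\in\ch(T)$ with $h\geq\J h$, let
\[
L(h):=\{g\in\ch(T)\,|\,h\geq g\geq\J g\},
\]
ordered pointwise. Svaiter~\cite[Proposition 2.2 and Theorem 2.4]{sv}
proved that $L(h)$ has minimal elements, and that they are exactly the
fixed points of $\J$ in $L(h)$. He deduced that $\J$ has a fixed point in
$\ch(T)$. The purpose of this note is to give a simpler proof of all these
statements.

The argument of \cite{sv} rests on Zorn's Lemma, and another
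nonconstructive existence proof is due to Penot~\cite{penot}. The simplest
earlier proof of the full theorem that we know is that of Marques Alves
and Svaiter~\cite{ms}, which applies to any symmetric coupling. They work
with all functions $h\geq\J h$, convex or not, as we shall do. They show
that chains of such functions have lower bounds of the same kind, and
extract a minimal function by Zorn's Lemma. They then prove by
contradiction that it is a fixed point, by lowering its value at one
point. In reflexive spaces, explicit fixed points were obtained through
Fenchel duality by Penot and Z\u alinescu~\cite{pz}, under a constraint
qualification, and by Bauschke and Wang~\cite{bw}.

We shall use the iteration $h\mapsto\frac12(h+\J h)$, which is not new.
Its metric analogue is Dress's retraction onto the tight
span~\cite{dress}, and a transfinite version appears in
Ghoussoub~\cite{gh}. The closest work is that of Burachik,
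Mart\'{\i}nez-Legaz, Rezaie and Th\'era~\cite[Theorem 2.3]{bmrt}. They show,
in reflexive spaces, that the iterates starting from $h\in\ch(T)$ converge
to a function which agrees with its conjugate wherever $h$ and $\J h$ are
both finite. This does not prove the theorem, since averaging never lowers
the value $+\infty$. For example, let $T$ be the identity of $\mathbb R$,
and let $h=\pi$ on $T$ and $h=+\infty$ elsewhere. Then
$\J h(x,x^*)=(x+x^*)^2/4$, so that $\frac12(h+\J h)=h\neq\J h$.

Our contribution is a starting point which removes this obstruction. We
take
\[
q(x,x^*):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2
\]
and truncate it, from below by $\J h$ and from above by $h$. The result
need not be convex, but it majorizes its conjugate and it is finite
wherever $\J h$ is finite. Averaging then gives a fixed point on all of
$Z$. The proof needs no form of the axiom of choice, no separation or
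duality theorem, and no earlier result on $\ch(T)$.

\section{Proof of the Main Theorem}

A function $f:Z\to\mathbb R\cup\{+\infty\}$, convex or not, is called
\emph{proper} if it is finite somewhere. For such $f$, definition
\eqref{eq:J} gives $\J f>-\infty$ and
\begin{equation}\label{eq:fy}
\Phi(z,w)\leq\J f(z)+f(w),\qquad\forall z,w\in Z.
\end{equation}
We also have
\begin{equation}\label{eq:rules}
\J^2f\leq f,\qquad \J\bigl(\inf_i f_i\bigr)=\sup_i\J f_i,\qquad \J q\leq q.
\end{equation}
The first relation follows from \eqref{eq:fy} and the symmetry of $\Phi$.
The second is an interchange of suprema, and shows in particular that $\J$
reverses inequalities. The third holds because
$\Phi(z,w)\leq\|x\|\|y^*\|+\|y\|\|x^*\|\leq q(z)+q(w)$.

\begin{proposition}\label{pr:fix}
Let $h$ be a proper function with $\J h\leq h$. The sequence
\begin{equation}\label{eq:seq}
g_0:=\min\{h,\max\{\J h,q\}\},\qquad g_{n+1}:=\tfrac12(g_n+\J g_n)
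\end{equation}
decreases pointwise to a proper function $\tilde h$ with
$\J\tilde h=\tilde h\leq h$.
\end{proposition}

\begin{proof}
By \eqref{eq:rules},
\[
\J g_0=\max\{\J h,\J(\max\{\J h,q\})\}\leq\max\{\J h,\min\{h,q\}\}=g_0,
\]
where the last equality holds because both sides are $q$ truncated to the
interval $[\J h,h]$. Since $g_0\leq h$, this gives the case $n=0$ of
\begin{equation}\label{eq:ind}
-\infty<\J h\leq\J g_n\leq g_n\leq h.
\end{equation}
If \eqref{eq:ind} holds for $n$, then $g_{n+1}$ is well defined and
$g_{n+1}\leq g_n$. Averaging \eqref{eq:fy} for $f=g_n$ at $(z,w)$ and at
$(w,z)$ gives $\Phi(z,w)\leq g_{n+1}(z)+g_{n+1}(w)$, that is,
$\J g_{n+1}\leq g_{n+1}$. So \eqref{eq:ind} holds for $n+1$.

Thus $g_n$ decreases to a limit $\tilde h$, and $\J g_n$ increases to
$\J\tilde h$ by \eqref{eq:rules}. Hence
\[
-\infty<\J h\leq\J\tilde h\leq\tilde h\leq g_0\leq h.
\]
Where $\J h=+\infty$, this forces $\J\tilde h=\tilde h=+\infty$. At any
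other point $g_0\leq\max\{\J h,q\}<+\infty$. There $\tilde h$ and
$\J\tilde h$ are finite, and letting $n\to\infty$ in \eqref{eq:seq} gives
$\tilde h=\frac12(\tilde h+\J\tilde h)$, that is, $\tilde h=\J\tilde h$.
\end{proof}

Convexity, which was given up in \eqref{eq:seq}, returns in the limit.

\begin{proposition}\label{pr:rep}
If $h$ is as in Proposition~\ref{pr:fix} and $h=\pi$ on $T$, then
$\tilde h\in\ch(T)$.
\end{proposition}

\begin{proof}
The function $\tilde h=\J\tilde h$ is a supremum of continuous affine
functions, so it is convex and lower semicontinuous. Inequality
\eqref{eq:fy} with $f=\tilde h$ and $w=z$ gives $\pi\leq\tilde h$. On $T$
we also have $\tilde h\leq h=\pi$.
\end{proof}

\begin{theorem}[Svaiter~\cite{sv}]\label{th:main}
Let $h\in\ch(T)$ satisfy $h\geq\J h$. Then $L(h)$ contains a fixed point
of $\J$, and the minimal elements of $L(h)$ are exactly the fixed points
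of $\J$ in $L(h)$.
\end{theorem}

\begin{proof}
Members of $\ch(T)$ are proper, since $T\neq\emptyset$. By the two
propositions, each $h_0\in L(h)$ majorizes the fixed point $\tilde h_0$,
and $\tilde h_0\in L(h)$. Taking $h_0=h$ proves the first assertion. If
$h_0$ is minimal, then $h_0=\tilde h_0$, so $h_0$ is a fixed point.
Conversely, if $h_0=\J h_0$ and $g\in L(h)$ satisfies $g\leq h_0$, then
\[
h_0=\J h_0\leq\J g\leq g,
\]
so $g=h_0$.
\end{proof}

To obtain a fixed point in $\ch(T)$ from $T$ alone, let $h_T$ be equal to
$\pi$ on $T$ and to $+\infty$ elsewhere. This function is proper. By
\eqref{eq:mon}, the monotonicity of $T$ says that
$\Phi(z,w)\leq h_T(z)+h_T(w)$ for all $z,w\in Z$, that is,
$\J h_T\leq h_T$. The two propositions now give
\[
\tilde h_T\in\ch(T),\qquad \J\tilde h_T=\tilde h_T .
\]

\section{Application}

The proof of the theorem is complete. We record two consequences of
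having an explicit fixed point.

The first is an error bound. Let $h$ be as in Proposition~\ref{pr:rep}.
By \eqref{eq:mon},
\[
\J h(z)-\pi(z)\geq\sup_{w\in T}\,\bigl[-\la x-y,x^*-y^*\ra\bigr]\geq0 .
\]
For the last inequality, take $w=z$ if $z\in T$, and use the maximality of
$T$ otherwise. Hence $\J h\geq\pi\geq-q$. Where $\J h$ is finite, it
follows that
\[
g_0-\J g_0\leq\max\{\J h,q\}-\J h\leq2q,
\]
and, as in \cite{bmrt}, each step at least halves the gap:
\[
g_{n+1}-\J g_{n+1}\leq g_{n+1}-\J g_n=\tfrac12(g_n-\J g_n).
\]
Where $\J h=+\infty$, the functions $\J g_n$, $\tilde h$ and $g_n$ are all
$+\infty$. Therefore, on the whole of $Z$,
\[
\J g_n\leq\tilde h\leq g_n\leq\J g_n+2^{1-n}q .
\]
The convergence is thus geometric and uniform on bounded subsets of the
domain of $\tilde h$, with a bound that depends neither on $T$ nor on $h$.

The second consequence concerns enlargements. Fixed points of $\J$ were
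sought in \cite{sv} because they correspond to the maximal additive
enlargements of $T$, which are the analogues of the $\ve$-subdifferential.
Formula \eqref{eq:seq} singles out one such enlargement in every Banach
space, namely
\[
E^\ve(x):=\{x^*\in X^*\,|\,\tilde h_T(x,x^*)\leq\la x,x^*\ra+\ve\},
\qquad\ve\geq0 .
\]
We verify its properties for completeness. Since
$\Phi(z,w)\leq\tilde h_T(z)+\tilde h_T(w)$, identity \eqref{eq:mon} gives
\emph{additivity}:
\begin{equation}\label{eq:add}
x^*\in E^\ve(x),\ y^*\in E^\eta(y)\ \Rightarrow\
\la x-y,x^*-y^*\ra\geq-(\ve+\eta).
\end{equation}
In particular $E^0$ is monotone. It contains $T$, so $E^0=T$.

Suppose now that $z=(x,x^*)$ and $\ve\geq0$ satisfy the inequality in
\eqref{eq:add} whenever $\eta\geq0$ and $y^*\in E^\eta(y)$. For each $w$
with $\tilde h_T(w)$ finite, the choice $\eta=\tilde h_T(w)-\pi(w)$ yields
$\Phi(z,w)-\tilde h_T(w)\leq\pi(z)+\ve$. Taking the supremum over $w$, we
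get $\tilde h_T(z)=\J\tilde h_T(z)\leq\pi(z)+\ve$, that is,
$x^*\in E^\ve(x)$. So no point can be added to this enlargement without
losing additivity.

\end{document}
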